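# Quasi-Polynomial Bounds for the Maximal-Error Pivot Rule in Bilinear Multiagent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The successive approximation algorithm of Petrik and Zilberstein solves separable bilinear programs by splitting simplices at points of maximal error. We analyze its worst case in exact arithmetic, with flat simplices discarded. Let the dimensionality $n$ be fixed, and let $\epsilon$ be the tolerance relative to the range of the objective. We show that the basic pivot rule always terminates within $\exp(O(\log^{2n+3}(1/\epsilon)))$ iterations. For $n\ge10$, we construct one-step planning problems on which it needs $\exp(\Omega((\log(1/\epsilon)/\log\log(1/\epsilon))^{\lfloor (n-4)/3\rfloor}))$ iterations. The worst case is then quasi-polynomial and not polynomial, although a regular grid needs only $O(\epsilon^{-n})$ points. The advanced pivot rules, which keep the pivots feasible, admit no bound in terms of $n$ and $\epsilon$: they can take exponentially many iterations in three dimensions at a constant tolerance. Both lower bounds use the standard initial simplex and hold for every way of breaking ties.

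## 1. Introduction

Two agents that act independently and share only rewards can be modeled as a transition-independent decentralized Markov decision process (DEC-MDP) (Becker, Zilberstein, Lesser, & Goldman, 2004). Petrik and Zilberstein (2009) formulate such problems as bilinear programs and solve them by approximating a convex best-response function. Their algorithm bounds this function from above and below on each simplex of a triangulation, and splits a simplex where the two bounds are farthest apart. It is very fast on the Mars rover benchmark, and it reports an error bound at all times.

It is not known how quickly that bound decreases. Petrik and Zilberstein derive an offline guarantee of order $\epsilon^{-n}$, but it concerns a regular grid and not the points that their algorithm selects. For $n=1$, the basic pivot rule is the sandwich algorithm with the maximum error rule, which needs $O(\epsilon^{-1/2})$ iterations (Rote, 1992). In higher dimensions, $O(\epsilon^{-n/2})$ well-chosen planes approximate a Lipschitz convex function (Dudley, 1974). One might therefore hope to improve the offline guarantee by analyzing the greedy rule itself. We know of no published iteration bound, or termination proof, for this rule when $n\ge2$.

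We show that no polynomial guarantee is possible for $n\ge10$, and we determine the form of the correct one. Up to constants that depend on $n$, the logarithm of the worst-case number of iterations is $(\log(1/\epsilon))^{\Theta(n)}$. The upper bound studies a random walk from a pivot back through the vertices that produced it. The lower bound makes the algorithm execute nested loops. Forcing a greedy method to count is a familiar strategy (Klee & Minty, 1972; Fearnley, 2010; Friedmann, 2011). The difficulty here is that the dimension is fixed, the simplices only shrink, and the error must remain large while the inner loops are reset.

Section 2 defines the algorithm. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the advanced pivot rules, and Section 6 discusses related work in global optimization and the remaining questions.

## 2. The Successive Approximation Algorithm

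A separable bilinear program in semi-compact form maximizes
$$s_1^{\mathsf T}w+r_1^{\mathsf T}x+x^{\mathsf T}Cy+r_2^{\mathsf T}y$$
over $(x,w)$ in a polytope $\mathcal X$ and $y$ in a polytope $Y\subset\mathbb R^n$. The description of $Y$ may use auxiliary variables. The number $n$ is the *dimensionality*.

Each $(x,w)\in\mathcal X$ defines an affine function of $y$, which we call a *plane*. The *best-response function* $g$ is the maximum of all planes. The algorithm starts with a simplex $S_{\rm init}\supseteq Y$. For every vertex $v$ that it creates, it stores a plane $\ell_v$ with $\ell_v(v)=g(v)$.

**Definition 1.** For a simplex $S$, let $u_S$ be the affine function that agrees with $g$ at the vertices. Let $l_S$ be the maximum of $\ell_v$ over the vertices $v$ of $S$. Under the *basic rule*, the *error* of $S$ is $\max_S(u_S-l_S)$, and a *pivot* is a point that attains it.

This is Eq. (12) of Petrik and Zilberstein (2009), used in their configuration $C_1$. By convexity, $l_S\le g\le u_S$ on $S$.

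The *stored bound* of a simplex is the least error among the simplex and its ancestors. An iteration splits a simplex with the largest stored bound. Each child is obtained by replacing one vertex with the pivot. The algorithm stops when all stored bounds are below a tolerance $\epsilon_0$.

**Assumption 2.** Arithmetic is exact, and flat children are discarded. That is, a child is created for exactly those vertices that have positive barycentric weight in the pivot.

Discarding flat children is necessary. Otherwise, for $n\ge2$, every edge of a simplex would survive in one of its children forever.

**Definition 3.** Let $\Delta$ be the difference between the largest and smallest values of the planes on $S_{\rm init}$. Let $W_n(\epsilon)$ be the supremum of the number of iterations of the basic rule over all programs of dimensionality $n$, all initial simplices, all ways of breaking ties, and all positive $\epsilon_0\ge\epsilon\Delta$.

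Throughout the paper, constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$.

## 3. Offline Bound for the Basic Rule

In this section we bound the number of iterations by bounding the depth of the subdivision tree.

**Theorem 4.** *For every $n\ge1$ and $0<\epsilon\le1/2$,*
$$W_n(\epsilon)\le\exp\left(O\left(\log^{2n+3}(1/\epsilon)\right)\right).$$

Let $N=n+1$. Shift and scale the objective so that all planes take values in $[0,1]$ on $S_{\rm init}$. Every simplex that is split then has error at least $\epsilon$.

A *phase* is a path $S_0\supset S_1\supset\cdots$ of split simplices in which $S_0$ has some error $\gamma$ and all errors are at least $\gamma/2$. Write $u_k,l_k$ for the bounds on $S_k$. Write its pivot as $y_k=\sum_v t_k(v)v$, where $v$ ranges over its vertices. Then
$$u_k(y_k)-\ell_v(y_k)\ge\max\{\gamma/2,\epsilon\}\qquad\text{for every vertex $v$ of $S_k$.}\tag{1}$$

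The *backward walk* moves from $y_k$ to the vertex $v$ of $S_k$ with probability $t_k(v)$. It stops if $v$ is a vertex of $S_0$. Otherwise $v$ is an earlier pivot, and the walk continues from there.

**Lemma 5.** *Let $b=\lceil100N\ln(1+N/\epsilon)\rceil$. From any pivot of a phase, the backward walk makes at least $q$ steps with probability at most $2^{-\lfloor q/b\rfloor}$.*

*Proof.* Let $c_1(y),\dots,c_N(y)$ be the barycentric coordinates of $y$ in $S_0$, each increased by $\gamma/N$. We use the potential $\Phi=-\sum_i\ln c_i$.

Consider a step from $y=y_k$ to the random vertex $V$, and let $\rho_i=c_i(V)/c_i(y)$. Then $\mathbf E\rho_i=1$. Also $\min_i\rho_i\le1$, because $\sum_i c_i$ is constant.

The affine function $P_v=u_0-\ell_v$ takes values in $[0,1]$ on $S_0$. Therefore $P_v+\gamma$ is a nonnegative combination of $c_1,\dots,c_N$ and the constant $1$. It follows that
$$\min_i\rho_i\le\frac{P_V(V)+\gamma}{P_V(y)+\gamma}.$$
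Let $\mu=\mathbf E P_V(V)=u_0(y)-u_k(y)$. We have $0\le\mu\le\gamma$, since $0\le u_0-g\le\gamma$ on $S_0$. By Eq. (1), $P_V(y)\ge\mu+\gamma/2$. Hence
$$\mathbf E\min_i\rho_i\le\frac{\mu+\gamma}{\mu+3\gamma/2}\le\frac45 .$$

The function $\rho-1-\ln\rho$ is nonnegative, and it is at least $(1-\rho)^2/2$ for $\rho\le1$. Thus
$$\mathbf E\Phi(V)-\Phi(y)=\mathbf E\sum_i(\rho_i-1-\ln\rho_i)\ge\tfrac12\mathbf E\big(1-\min_i\rho_i\big)^2\ge\tfrac1{50}.$$
The potential varies by at most $N\ln(1+N/\epsilon)$ on $S_0$. The expected length of the walk from any pivot is therefore at most $b/2$. Markov's inequality, applied again after every $b$ steps, completes the proof. □

We keep the vertices in $N$ *slots*, so that each step of a path overwrites one slot. A path is then a word over an alphabet of $N$ letters. An *$r$-repetition* is a sequence of $r$ consecutive nonempty blocks of this word that all use exactly the same set of letters.

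**Lemma 6.** *If a phase contains an $r$-repetition, then $r=O(\log^2(1/\epsilon))$.*

*Proof.* Assume that $r>N$. Let $S$ be the simplex at the start of the repetition, and let $U=u_S$. Call the slots used in the repetition *moving*. For $y\in S$, let $\eta(y)$ be its total barycentric weight, in $S$, on the moving slots. Every pivot of the repetition has $\eta>0$, because it has positive weight on the vertex that it replaces.

The value of $\eta$ at a pivot is the probability that the first vertex of $S$ reached by the backward walk is in a moving slot. During block $q\ge2$, the moving slots hold pivots from blocks $q$ and $q-1$. A walk from block $q$ thus needs at least $q$ steps to reach a moving vertex of $S$. By Lemma 5,
$$\eta(y)\le2^{-\lfloor q/b\rfloor}\qquad\text{for every pivot $y$ of block $q$.}\tag{2}$$

Next, every pivot $y=y_k$ of the repetition satisfies
$$\sum_v t_k(v)\,(U-g)(v)=U(y)-u_k(y)\le2\eta(y).\tag{3}$$
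This is clear if $\eta(y)=1$. Otherwise, obtain $y'$ from $y$ by deleting the moving weights in $S$ and normalizing. Then $y'\in S_k$ and $u_k(y')=U(y')$. Each of $U$ and $l_k$ differs by at most $\eta(y)$ between $y$ and $y'$. Eq. (3) now follows from $(u_k-l_k)(y)\ge(u_k-l_k)(y')$.

Since $\eta$ is affine, some vertex $w$ of $S_k$ has $t_k(w)\eta(w)\ge\eta(y)/N$. Call it the *parent* of $y$. It is in a moving slot. The terms of the sum in Eq. (3) are nonnegative, and $P(y)\ge t_k(w)P(w)$ for every affine $P\ge0$ on $S$. Therefore
$$(U-g)(w)\le2N\eta(w),\qquad\frac{P(w)}{\eta(w)}\le N\,\frac{P(y)}{\eta(y)}.\tag{4}$$

Let $w_0$ be a pivot of the last block, and let $w_{j+1}$ be the parent of $w_j$ for $0\le j\le N$. The pivots $w_0,\dots,w_N$ lie in blocks numbered at least $r-N$. Consider the matrix
$$M_{ij}=(U-\ell_{w_{i+1}})(w_j),\qquad 0\le i,j\le N.$$
Its entries are in $[0,1]$. Its diagonal entries are at least $\epsilon$, by Eq. (1) and because $U\ge u_k$ on $S_k$.

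The first inequality of Eq. (4) bounds $M_{i,i+1}$, and the second carries the bound along the row. Together with Eq. (2), this shows that every entry above the diagonal is at most $2N^N2^{-\lfloor(r-N)/b\rfloor}$.

Any $N+1$ affine functions on $\mathbb R^n$ are linearly dependent, so $\det M=0$. Every term of the determinant other than the diagonal product contains an entry above the diagonal. Hence
$$\epsilon^{N+1}\le(N+1)!\cdot2N^N\,2^{-\lfloor(r-N)/b\rfloor},$$
which gives $r=O(b\log(1/\epsilon))$. □

*Proof of Theorem 4.* We use the folklore fact that a word of length $r^k$ with at most $k$ distinct letters contains an $r$-repetition. To see this, cut the word into $r$ equal blocks. Either every block uses $k$ letters, or induction applies to one of the blocks.

By Lemma 6, a phase therefore has length $O(\log^{2N}(1/\epsilon))$. Divide any path greedily into maximal phases. The initial error at least halves from one phase to the next, so there are $O(\log(1/\epsilon))$ phases. The tree thus has depth $O(\log^{2n+3}(1/\epsilon))$, and each node has at most $N$ children. □

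## 4. A Quasi-Polynomial Lower Bound

The proof above allows the slots to change at different rates, like the digits of a counter. In this section we show that this behavior occurs.

**Theorem 7.** *Let $n\ge10$ and $d=\lfloor(n-1)/3\rfloor$. For every $m\ge2$ there is a one-step DEC-MDP with the following properties.*

1. *Agent 1 has $O(m^d)$ actions and agent 2 has $n+1$ actions.*
2. *The program has dimensionality $n$, the set $Y=S_{\rm init}$ is the standard simplex, and $\log\Delta=O(m\log m)$.*
3. *With $\epsilon_0=1/2$, the basic rule makes at least $2^{m^{d-1}}$ iterations, however ties are broken.*

*Consequently, as $\epsilon\to0$,*
$$W_n(\epsilon)\ge\exp\left(\Omega\left(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{\lfloor(n-4)/3\rfloor}\right)\right).$$

The idea is as follows. Some vertices, the *anchors*, never change and have the zero plane as their best response. The other vertices, the *tokens*, have values close to $1$ and very steep planes. The pivot stays near the most valuable token, and moves toward an anchor just far enough to make all current planes nonpositive. The values therefore determine which token moves, and the slopes determine where it goes.

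A move of this kind multiplies a coordinate by a large factor. To reuse a coordinate, we arrange a near tie in value between two tokens. The pivot is then almost a copy of the first token, but it has a tiny weight on the second and can replace it.

### 4.1 Positions

The initial simplex has $d+1$ tokens and $D=n-d$ anchors $o_1,\dots,o_D$. A token has a *position* $X\in\mathbb R^D_{\ge0}$, and $|X|$ denotes the sum of its coordinates. We name $2d+1$ of the coordinates
$$a_1,b_1,\dots,a_d,b_d,\ f,$$
and call $f$ the *fuel*. Any further coordinates remain zero.

Let $\pi$ be the affine map that sends $o_i$ to the $i$-th unit vector and each initial token with position $X$ to $X/(1+|X|)$. Any point $y$ with $\pi(y)=X/(1+|X|)$ is said to have position $X$. Moving from a token toward $o_i$ increases coordinate $i$ and leaves the others unchanged. The segment between two tokens corresponds to the segment between their positions.

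An affine function $L(X)=L(0)-p^{\mathsf T}X$ defines the plane
$$\ell(y)=L(0)\,(1-|\pi(y)|)-p^{\mathsf T}\pi(y).$$
This plane equals $L(X)/(1+|X|)$ at position $X$, and $-p_i$ at $o_i$.

### 4.2 The Script

We first describe an ideal sequence of operations, with *nominal* positions. A *raise* removes a token and creates one with a larger value in a single coordinate. A *copy* creates a token that differs from an existing token only in fuel, and removes another token.

---

**Algorithm 1:** Visit($k$), for $1\le k\le d+1$

*Input:* a queue of $d+2-k$ tokens that differ only in fuel. Each has $K$ times the fuel of the one before it.

If $k\le d$, execute the following *round* for $c=1,\dots,m$:

- **(a)** Raise $a_k$ of the head to $A_{k,c}$. The new token leaves the queue and is called the *sentinel*.
- **(b)** Raise $b_k$ of each remaining token to $B_{k,c}$, from head to tail.
- **(c)** Call Visit($k+1$) on the resulting queue. It returns *spent* tokens.
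- **(d)** Raise $b_k$ of the sentinel to $B_{k,c}$. The new token starts a new queue.
- **(e)** For each spent token, in order of creation:
  - Append a copy of the head with $K$ times the fuel of the tail, and remove the spent token.
  - If spent tokens remain, raise the fuel of the head to $K$ times that of the tail. The new token becomes the tail.

After all rounds, if $k>1$:

- **(f)** For $i=1,\dots,d+2-k$, raise the fuel of the $i$-th token to $F_{k-1,i}$. Return the new tokens as spent.

---

The script is Visit(1). The total number $T$ of tokens in it depends only on $d$ and $m$, and $T=O(m^d)$. Let $\delta=1/(4T)$ and $K=K_0T$, where $K_0$ is a sufficiently large integer depending only on $n$. Every quantity $O(1/K)$ below is then smaller than $\delta/10$.

To define the remaining constants, concatenate the lists
$$F_{k,1},\dots,F_{k,d+1},\ A_{k,0},B_{k,0},A_{k,1},B_{k,1},\dots,A_{k,m},B_{k,m}$$
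for $k=d,d-1,\dots,1$, and append $F_{0,1}$. Let these numbers be consecutive increasing powers of $K$, ending with $F_{0,1}=1/K$. The smallest is $\omega=F_{d,1}=K^{-O(m)}$.

The initial tokens have $a_k=A_{k,0}$, $b_k=B_{k,0}$, and fuels $\omega^4K^{i-2d^2m}$ for $i=0,\dots,d$. The fuel of the head grows by a factor of at most $K^{d-1}$ per round, and by $K$ on entering a nested call. A queue spans a factor of at most $K^d$. Hence every token that is not spent has fuel at most $\omega^4$. Every spent token has fuel at least $\omega$, and all positions satisfy $|X|=O(1/K)$.

**Branching.** In each call to Visit($d$), round $m$ contains exactly one copy. We allow this copy to remove the head instead of the spent token, which then takes the place of the head in step (f). The first token returned then has $a_d=A_{d,m-1}$ instead of $A_{d,m}$, and is otherwise the same. We call it the *twin* of the usual token. No other nominal position is affected. There are $m^{d-1}$ calls to Visit($d$), so the script has $2^{m^{d-1}}$ executions.

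**Ranks.** Consider the execution without twins. Number the tokens that are not spent in order of removal, with those left at the end following in queue order. This number is the *rank*. A spent token receives the rank of its *partner*, the head that is copied when it is removed. A twin shares the rank, and below also the plane, of the usual token.

In every execution, a raise removes the unique token of smallest rank present. At a copy, the smallest rank is shared by exactly two tokens, the head and the spent token.

### 4.3 The Planes

For a coordinate $x$ and numbers $\beta\ge K\alpha>0$, define the *bracket*
$$[x:\alpha\to\beta]=\frac{x-\alpha}{\beta-\alpha}.$$
A bracket is at least $-1/(K-1)$ at every position. Let
$$\bar a_{k,c}=[a_k:A_{k,c-1}\to A_{k,c}],\qquad\bar b_{k,c}=[b_k:B_{k,c-1}\to B_{k,c}].$$

A token *belongs* to a call if it is in the input queue of that call or is created in its step (a), (d), (e), or (f). A queue token is *final* if it is the tail of a queue of full length.

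Let $v$ belong to a call Visit($k$), and let $f_v$ be its nominal fuel. Put $E=2\sum_{j<k}\bar a_{j,c_j}$, where $c_j$ is the current round of the enclosing call Visit($j$). Define $R_v$ by the following table.

| Token $v$ | $R_v$ |
|---|---|
| queue token, not final, before round $c$ | $E+\kappa[f:f_v\to Kf_v]+2\bar a_{k,c}+2\bar b_{k,c}$ |
| final, before round $c$ | $E+\bar a_{k,c}+2\bar b_{k,c}$ |
| sentinel of round $c$ | $E+\bar b_{k,c}$ |
| queue token, not final, no round left | $E+[f:f_v\to Kf_v]$ |
| final, no round left | $E+[f:f_v\to F_{k-1,1}]$ |
| spent | $E+[f:f_v\to Kf_v]$ |

Here $\kappa=2$ if $c=1$, and $\kappa=1$ otherwise. Every bracket of $R_v$ vanishes at the nominal position $X_v$ of $v$. Now let
$$L_v(X)=\lambda_v\left(1-R_v(X)-\omega^3|X|\right).$$
If $v$ is not spent, set $\lambda_v=1-\delta\cdot\operatorname{rank}(v)\in[3/4,1]$. If $v$ is spent and has partner $w$, define $\lambda_v$ by
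$$\frac{\lambda_v}{1+|X_v|}=\frac{\lambda_w}{1+|X_w|}-\frac{f_v}4 .\tag{5}$$
In particular, $\lambda_v=\lambda_w+O(1/K)$.

The actions of agent 1 are the zero plane and the planes defined by the functions $L_v$. Agent 2 chooses a vertex of $S_{\rm init}$. The reward is the value of the chosen plane at the chosen vertex. Because of the term $\omega^3|X|$, the zero plane is the unique best response at every anchor.

Each operation has a *guide*, whose plane will determine the pivot. The guide is the final token in (a), the sentinel in (b) and (d), and the current tail in (e). In (f), it is the final token for the first raise and the latest spent token afterwards. The *source* of an operation is the token that is raised or copied.

The next lemma concerns nominal positions only. It is proved in Appendix A.

**Lemma 8.** *The script has the following properties.*

1. *If $w$ is neither $v$ nor its twin and $\operatorname{rank}(w)\ge\operatorname{rank}(v)$, then some bracket of $R_v$ is at least $1$ at $w$.*
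2. *Suppose that an operation with guide $v$ changes coordinate $i$. The bracket of $R_v$ in that coordinate has coefficient $1$, is at most $1/K$ at the source, and equals $1$ at the new token. The other brackets vanish at both tokens. The slope of $R_v$ is strictly largest in coordinate $i$.*
3. *For every other token $v$ present before the operation, except the sentinels of enclosing calls, some bracket of $R_v$ times its coefficient is at least $2$ at the new token.*

### 4.4 The Algorithm Follows the Script

The actual positions differ slightly from the nominal ones. We say that a token has *deviation* at most $e$ if each coordinate is within a factor $1\pm e$ of its nominal value.

**Lemma 9.** *If a token $w$ has deviation at most $\omega/K$, then its unique best response is given by $L_w$. The value of $L_w$ at its position is $\lambda_w+O(\omega/K)$.*

*Proof.* The second claim holds because the brackets of $R_w$ vanish at the nominal position. Consider another function $L_v$. If $\operatorname{rank}(v)\le\operatorname{rank}(w)$, then Lemma 8(1) gives $L_v\le O(1/K)$ at $w$. Otherwise,
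$$L_v\le\lambda_v+O(1/K)\le\lambda_w-\delta+O(1/K)$$
at every position. □

**Lemma 10.** *Every execution of the script is a path in the subdivision tree. After $t$ operations, all tokens have deviation at most $t\omega^2$. At each operation, the pivot is unique and the error exceeds $1/2$.*

*Proof.* We use induction on $t$. Since $T\omega^2\le\omega/K$, Lemma 9 applies to all tokens present.

Consider operation $t$. Let $S$ be the current simplex, $v$ the source, and $i$ the changed coordinate. Let $L(X)=L(0)-p^{\mathsf T}X$ be the function of the guide, and let $\ell$ be its plane. We have $0<L(0)\le2$. By Lemma 8(2), $L$ is positive at $v$, and $p_i\ge K/2$ is the unique largest entry of $p$.

*The candidate pivot.* For a raise, let $y^*$ be the zero of $\ell$ on the edge from $v$ to $o_i$. Only coordinate $i$ changes.

For a copy, let $w$ be the spent token. Here $p_i\ge\omega^{-4}/2$ and $f_w\ge\omega$, so $L\le-\omega^{-3}/3$ at $w$. Let $y^*$ be the zero of $\ell$ on the edge from $v$ to $w$. Its position gives weight at most $6\omega^3$ to the position of $w$. The nominal coordinates $a_k,b_k$ lie in $[\omega,1/K]$, so their deviation grows by at most $\omega^2$.

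In both cases, $y^*$ is interior to its edge. By Lemma 8(2), the equation $L=0$ makes the bracket in coordinate $i$ equal to $1+O(t\omega^2/K+\omega^3)$. Hence this coordinate also has deviation at most $t\omega^2$.

All planes stored at the vertices of $S$ are nonpositive at $y^*$. For the tokens covered by Lemma 8(3), this follows from the bound on the deviation. The function of an enclosing sentinel is zero at the tokens created in its step (b). All later positions in the nested call arise from these by increasing coordinates and taking convex combinations, so the function remains nonpositive. Therefore $l_S(y^*)=0$.

*A certificate of optimality.* For $0<\beta<1$ we have
$$l_S\ge\max\{0,\ell\}\ge\beta\ell,$$
and the second inequality is strict unless $\ell=0$. Call the value of $g-\beta\ell$ at a vertex its *score*. The affine function $u_S-\beta\ell$ interpolates the scores.

It thus suffices to find $\beta$ for which the two ends of the edge have the same score $\Gamma>1/2$ and all other scores are smaller. Then $y^*$ is the unique pivot and the error is $\Gamma$.

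When $\beta\le2/p_i$, the score of every token is its $\lambda$ plus $O(1/K)$. Tokens of larger rank than $v$ then have smaller scores than $v$. The score of an anchor $o_j$ is $\beta p_j$.

*A raise.* Let $X$ be the actual position of $v$, and let $G=L_v(X)$. Let $s=L(X)/p_i$ be the increase in coordinate $i$. Take
$$\Gamma=\frac{G}{1+|X|+s},\qquad\beta=\frac{\Gamma}{p_i}.$$
Then $\Gamma=\lambda_v+O(1/K)$. The score of $v$ is $(G-\Gamma s)/(1+|X|)=\Gamma$. The score of $o_i$ is also $\Gamma$, and the other anchors have smaller scores.

*A copy.* At $\beta=0$, Eq. (5) and Lemma 9 show that the score of $v$ exceeds that of $w$ by $f_w/4+O(f_w/K)$. This also holds when $w$ is a twin, because its nominal position then changes by at most $A_{d,m}\le f_w/K$.

Increase $\beta$ to $1/(2p_i)$. The score of $v$ decreases. Since $\beta L(0)\le2\omega^4$, the score of $w$ increases by at least $(1/2-O(1/K))f_w$. The two scores are therefore equal at some intermediate $\beta$. Their common value is $\lambda_v+O(1/K)>1/2$, and all anchors have scores below $1/2$.

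Both ends of the edge have positive weight in $y^*$, so either one can be replaced. This yields the child required by the script, and both children at a branching. □

*Proof of Theorem 7.* By Lemma 10, all stored bounds along the $2^{m^{d-1}}$ executions exceed $1/2$. The algorithm must split all these simplices before it stops. Different executions perform their last operation in different nodes of the tree, which gives the number of iterations.

All slopes are at most $K^{O(m)}$ and $K=O(m^d)$, so $\log\Delta=O(m\log m)$. For the bound on $W_n$, take $m$ to be a sufficiently small constant multiple of $\log(1/\epsilon)/\log\log(1/\epsilon)$, so that $\epsilon\Delta\le1/2$. □

*Remark* 11. The example can be made immune to dimensionality reduction by singular values. Add the planes $-2\Delta\pm\Delta y_i$ for $i=1,\dots,n$. They are never best responses, and they change the range only by a constant factor. They make all $n$ singular values of $C$ at least $\Delta$.

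## 5. Advanced Pivot Rules

Petrik and Zilberstein (2009, Section 3.3) also maximize $u_S-l_S$ over smaller sets. Let $h$ be any value between that of the best stored solution and the optimum. This covers the use of their presolve step. There are three restrictions.

- **Feasibility** requires $y\in Y$.
- **Linear bound** requires $u_S(y)\ge h$.
- **Cutting plane** considers the edges that join a vertex with $g>h$ to a vertex with $g<h$. It passes a hyperplane through $n$ of the points where these edges cross $g=h$, and keeps the side of the high vertices.

Their configurations $C_2$–$C_6$ use feasibility, either alone or with one of the other restrictions. Theorem 7 also applies to $C_2$, because there $Y=S_{\rm init}$. The next result shows that Theorem 4 fails for all five configurations.

**Theorem 12.** *For every $m\ge1$ there is a DEC-MDP with $O(m)$ states and actions, dimensionality $3$, and $\Delta=50$ on the standard initial simplex, with the following property. For $\epsilon_0\le14$, each of $C_2$–$C_6$ makes at least $2^m$ iterations. During the first $2^m$ iterations, the best solution that uses a stored plane has value $30.5$, while the optimum is $34$.*

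*Proof.* The initial vertices are $a=0$, $b=e_1$, $e_2$, and $e_3$. We use the coordinates
$$s=2y_1+y_2+y_3-1,\qquad p=y_2+y_3,\qquad r=y_2-y_3 .$$
Agent 1 has four actions, with planes
$$\ell_0=30-10s,\qquad\ell_1=50y_1,\qquad\ell_i=49y_1+29y_i\quad(i=2,3).$$
Let $\kappa=1/(40m)$, $\rho=\kappa/4$, and $\Theta_j=\{-1+2^{1-j}i:0\le i\le2^j\}$. In the coordinates $(s,p,r)$, define
$$c(j,\theta)=\left(-j\kappa,\ \rho^j(3+\theta^2)/4,\ \rho^j\theta\right).$$
We call $j$ the *level* of this point. Note that $c(0,1)=e_2$ and $c(0,-1)=e_3$. Let $Y$ be the convex hull of the following points:

- $c(0,\pm1)$, and $c(j,\theta)$ for $1\le j\le m$ and $\theta\in\Theta_m$;
- the point $q$ with $(s,p,r)=(-1/20,0,0)$;
- the points $(e_1+3e_i)/4$ for $i=2,3$.

Appendix B represents $Y$ by an MDP of size $O(m)$. The plane $\ell_0$ is the unique best response at $a$ and at the listed points $c(j,\theta)$, and $\ell_1$ is the unique best response at $b$. These two planes give the value $30.5$, at $q$. The optimum $34$ is attained at $(e_1+3e_i)/4$.

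*The pivots.* Let $S$ have vertices $a$, $b$, $c(j,\theta_1)$, and $c(j',\theta_2)$, with $j<m$. We consider two cases:

- (i) $j'=j$ and $\theta=(\theta_1+\theta_2)/2\in\Theta_m$;
- (ii) $j'=j+1$ and $\theta=\theta_1\in\Theta_m$.

We claim that the unique pivot is $y^*=c(j+1,\theta)$. With barycentric weights $t_a,t_b,t_1,t_2$,
$$u_S-l_S\le u_S-\ell_0=30t_b=15\left(1+s-(1-j\kappa)t_1-(1-j'\kappa)t_2\right).\tag{6}$$
The linear function $\phi=(4p-2\theta r)/(3-\theta^2)$ vanishes at $a$ and $b$, and
$$\phi(c(i,\theta'))=\rho^i\left(1+\frac{(\theta'-\theta)^2}{3-\theta^2}\right).$$
Choose $\nu$ so that $\nu\rho^{-j}\phi(c(j,\theta_1))=1-j\kappa$. Then $0.65\le\nu\le1$. Let $\chi=s-\nu\rho^{-j}\phi$. The right side of Eq. (6) is at most $15(1+\chi)$. Equality holds in case (i), and it holds in case (ii) when $t_2=0$.

We have $\chi(y^*)=-(j+1)\kappa-\nu\rho>-(j+2)\kappa\ge-1/20$. All other generators of $Y$ have smaller values:

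- at level $j+1$, because $\phi$ is larger;
- at levels above $j+1$, where $\chi\le-(j+2)\kappa$;
- at levels up to $j$, where $\chi\le-\nu$;
- at $q$, where $\chi=-1/20$, and at $(e_1+3e_i)/4$, where $\chi\le1/4-3\nu/4$.

The ratio $r/p=4\theta/(3+\theta^2)$ increases on $[-1,1]$. Hence $y^*$ has $t_1,t_2>0$ in case (i), and $t_1>0=t_2$ in case (ii). In both cases $t_1+t_2\le\rho$ and $t_a,t_b>0.47$. Thus $y^*\in S\cap Y$. Equality holds in Eq. (6) at $y^*$, so it is the unique maximizer over $S\cap Y$, and the error exceeds $14$.

The linear bound keeps $y^*$, since $u_S(y^*)>44>h$. For the cutting plane, $a$ and $b$ are high, and the other two vertices have $g\le30.25<h$. Any three of the four crossing points include two on edges from the same vertex $o\in\{a,b\}$. On the first quarter of each such edge, $g\ge37.5>h$. Write the cut as $\psi\ge0$. Then $\psi\ge-3\psi(o)$ at both low vertices, and so $\psi(y^*)\ge(t_o-3\rho)\psi(o)\ge0$. This proves the claim.

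*The number of iterations.* Suppose that $S$ is of type (i), with $\theta_1,\theta_2$ adjacent in $\Theta_j$. It has two children of type (ii). Each of these has a child whose last two vertices are at level $j+1$, with parameters adjacent in $\Theta_{j+1}$. Starting from the initial simplex, we obtain $2^m$ simplices of type (ii) with $j=m-1$. They and all their ancestors have stored bounds above $14$.

*The best solution.* Each of the first $2^m$ iterations therefore splits a simplex with error above $14$. Assume inductively that every vertex except $b$ has the plane $\ell_0$. The error at a pivot $y$ is then at most $30y_1$, so $y_1>14/30$. Checking the generators gives
$$\ell_k-\ell_0\le16.5-40y_1\qquad\text{on $Y$, for $k=1,2,3$.}$$
The right side is negative at the pivot. Its best response is again $\ell_0$, and no new plane is stored. □

The planes in this example do not depend on $m$, and the basic rule does not use $Y$ to select pivots. By Theorem 4, it solves these instances in a number of iterations independent of $m$, for any fixed positive tolerance.

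## 6. Conclusion and Further Work

The basic maximal-error rule always terminates, and its cost in fixed dimension is at most quasi-polynomial in the precision. For $n\ge10$, no analysis can make this guarantee polynomial, and the exponent of the logarithm must grow linearly with $n$. Keeping the pivots feasible can be exponentially worse than using the basic rule.

The closest method in global optimization is the simplicial algorithm with $\omega$-subdivision (Horst & Tuy, 1996), which splits at a feasible maximizer of $u_S$. Its convergence was proved by Locatelli and Raber (2000). Kuno and Buckland (2012) and Kuno and Ishihama (2016) give simpler proofs and convergent variants. Those results concern a different pivot rule and do not provide the bounds proved here. Theorems 4 and 7 both depend on the changing lower bound $l_S$, which $\omega$-subdivision does not use.

Several questions remain open. We do not know whether the basic rule is polynomial for $2\le n\le9$, or where the exponent lies between roughly $n/3$ and $2n$. Theorem 7 concerns the time needed to certify a solution, since in that example the optimum is at an initial vertex. Finally, both examples use very small numbers and a specific initial simplex. They do not conflict with the good performance observed on benchmarks, and they leave room for polynomial bounds under random perturbations.

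## Appendix A. Proof of Lemma 8

**Part 1.** Let $v$ belong to a call $\mathcal A$.

Suppose first that $w$ belongs neither to $\mathcal A$ nor to a call nested in it. Let Visit($j$) be the innermost enclosing call that contains $w$, directly or through a nested call. Let $c_j$ be the round that contains $\mathcal A$.

The tokens created before step (a) of this round have smaller rank than $v$. Thus $w$ is the sentinel of this round or is created after its step (c). With one exception, it has $a_j\ge A_{j,c_j}$, so the bracket $\bar a_{j,c_j}$ in $E$ is at least $1$.

The exception is a twin, when $j=d$ and $c_j=m$. Then $\mathcal A$ is a call to Visit($d+1$). Both of its tokens have a fuel bracket with target at most $F_{d,2}$, and the twin has the larger fuel $F_{d-1,1}$.

Suppose now that $w$ belongs to $\mathcal A=\text{Visit}(k)$ or to a call nested in it.

- *The token $v$ is a queue token.* There are three possibilities for $w$.
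  - It is a later token of the same queue. Then $v$ is not final, and $f_w\ge Kf_v$.
  - It is a spent token returned in the preceding round. Its partner precedes the final token, so again $v$ is not final. Also $f_w\ge\omega\ge Kf_v$.
  - It is created after the queue reaches full length. If a round $c$ follows, then $\bar a_{k,c}=1$ at the sentinel of that round, and $\bar b_{k,c}\ge1$ at all later tokens. If no round follows, then $f_w\ge F_{k-1,1}$.
- *The token $v$ is the sentinel of round $c$.* Then $w$ has $b_k\ge B_{k,c}$.
- *The token $v$ is spent.* Then $w$ is a later spent token of $\mathcal A$, and $f_w\ge Kf_v$.

**Part 2.** The relevant bracket is $\bar a_{k,c}$ in (a), $\bar b_{k,c}$ in (b) and (d), and the fuel bracket in (e) and (f). Its coefficient and its two values can be read from the table. The only source at which it is positive is the spent token used at a branching, where it is at most $F_{d,1}/F_{d-1,1}\le1/K$.

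In the coordinates of the other brackets, both the source and the new token agree with the guide. Each of those brackets has coefficient $2$ and a target at least $K$ times larger, so it has a smaller slope.

**Part 3.** We check each step.

- In (a), all other queue tokens have the term $2\bar a_{k,c}=2$.
- In (b), the tokens of the old queue have the term $2\bar b_{k,c}=2$. Those already in the new queue have $\kappa=2$ and a fuel bracket of at least $1$.
- In (d) and (e), the spent tokens have the term $2\bar a_{k,c}=2$ in $E$. The queue tokens other than the tail have fuel brackets of at least $K$.
- In (f), all the tokens concerned have fuel brackets of at least $K$. This includes a spent token that has taken the place of the head. □

## Appendix B. The MDP for Theorem 12

Let each action of agent 2 emit a vector. The achievable expected totals form a linear image of the occupancy polytope. The rewards of the DEC-MDP are obtained by composing the planes with this map.

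We first generate the polygon $Z=\operatorname{conv}\{(\theta,\theta^2):\theta\in\Theta_m\}$. Compact descriptions of this kind are known for the circle (Ben-Tal & Nemirovski, 2001) and for the parabola (Yarotsky, 2017). We use the following states.

- State $E_0$ offers a choice of emitting $(-1,1)$ or $(1,1)$, and then terminates.
- State $O_0$ emits $(0,0)$ and terminates.
- State $E_{k+1}$ offers a choice of moving to $E_k$ or to $O_k$.
- State $O_{k+1}$ emits $(0,-4^{-k-1})$ and moves to $E_k$ or $O_k$ with equal probability.

We claim that the set achievable from $E_k$ is the convex hull of points $(\theta,z)$ with $\theta\in\Theta_k$ and $\theta^2\le z\le1$, including all those with $z=\theta^2$. The same holds for $O_k$, with $\Theta_{k+1}\setminus\Theta_k$ in place of $\Theta_k$.

The inductive step for $E_{k+1}$ is immediate. For $O_{k+1}$, take $\theta\in\Theta_k$ and $\theta'\in\Theta_{k+1}\setminus\Theta_k$. Their midpoint is in $\Theta_{k+2}\setminus\Theta_{k+1}$, and
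$$\frac{\theta^2+\theta'^2}2-4^{-k-1}\ge\Big(\frac{\theta+\theta'}2\Big)^2,$$
with equality when $\theta$ and $\theta'$ are adjacent in $\Theta_{k+1}$. This proves the claim, so $E_m$ achieves exactly $Z$.

Now map each emission $(\theta,z)$ to $(s,p,r)=(0,z/4,\theta)$. For each $1\le j\le m$, the start state has an action that emits $(-j\kappa,3\rho^j/4,0)$, enters $E_m$ with probability $\rho^j$, and otherwise terminates. Five more actions emit the remaining generators of $Y$ and terminate. The achievable set is $Y$, and all numbers have encoding length polynomial in $m$.
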